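# A Lower Bound on the Bundle Size in Implicit Programming for a Class of Discretized Elliptic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bundle methods test stationarity with a convex combination of $m$ subgradients, and the bundle-free method of Hintermüller and Surowiec takes $m=1$. We study this test for the optimal control of the obstacle problem, discretized by finite differences of width $h$ on the unit cube, with subgradients computed from active sets. For every smooth positive load, smooth negative target and sufficiently small control cost, no bundle of size $m\le c/h$ has a residual below a constant multiple of
$$m^{-2},\qquad \frac{1}{m^{2}\log(e/(mh))},\qquad h^{2/3}m^{-4/3}$$
in dimension one, two and three, respectively. An explicit example attains these bounds in dimensions one and three, and up to the square root of a logarithm in dimension two. On these discrete problems, every infinite run of the bundle-free method with sufficient decrease has summable step sizes. We also show that its unsafeguarded version fails in function space for a problem on the ball with rough radial starting controls.

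**Key words.** elliptic MPEC, obstacle problem, implicit programming, bundle method, lower bound, capacity

**AMS subject classifications.** 49J52, 49M05, 49M25, 65K15, 90C33

## 1 Introduction

Implicit programming eliminates the state from a control problem for a variational inequality and minimizes the resulting nonsmooth function of the control. The standard model, which we pose on $\Omega=(0,1)^n$ with $n\in\{1,2,3\}$, is
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad -\Delta y=u+f+\lambda,\quad 0\le y\perp\lambda\ge0,\quad y|_{\partial\Omega}=0.\tag{1}$$
One state solve and one adjoint solve produce one subgradient. Bundle methods [10, 18] stop when a convex combination of the collected subgradients is short and its linearization error is small.

Hintermüller and Surowiec [11] proposed to work with a single adjoint state. Their convergence theorem for the unsafeguarded method [11, Theorem 3.19] assumes that the step sizes stay away from zero. Their implementation tests for termination once the search direction has norm at most $10^{-6}$.

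We ask how many subgradients are needed on a grid of width $h$. The answer is expressed by
$$\rho(m,h):=m^{-2}\omega_n(mh),\qquad \omega_1(t)=1,\quad\omega_2(t)=\frac1{\log(e/t)},\quad\omega_3(t)=t^{2/3}.\tag{2}$$

- For smooth $f>0$, smooth $y_d<0$ and small $\alpha$, every bundle of size $m\le c/h$ has residual at least $c\rho(m,h)$ (Theorem 3.4). The trial controls and weights are arbitrary. The class includes constant data, and its reduced objectives are strongly convex.
- For one fixed pair $(f,y_d)$ covered by that theorem, the bound is attained for all $m\le c/h$. When $n=2$, a factor $\sqrt{\log(e/\rho)}$ remains (Theorem 4.2).
- For the same class of discrete problems, the directions of the bundle-free method cannot tend to zero, whatever the starting control (Corollary 3.5). Proposition 3.7 gives a failure in function space for rough radial starting controls.

The obstruction is the following. A computed adjoint state vanishes wherever its multiplier does not. In our problems, the optimal adjoint state and its multiplier are both nonzero on a biactive cube. The members of a bundle must therefore share the multiplier among thin layers, and the capacity of a grid point limits how evenly they can do so.

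In function space with $n\ge2$, limits of adjoint states solve relaxed Dirichlet problems, as shown by Rauls and Wachsmuth [21]. This rests on the homogenization of perforated domains by Cioranescu and Murat [7] and Dal Maso and Garroni [8]; see [9] for a lattice version. Our rate for $m=1$ reflects the critical scaling of [7] for holes of radius $h$. These works do not address the dependence on $m$, which is our main subject.

Maurey's lemma [20] gives the general upper bound $O(m^{-1/2})$. Lower bounds for sparse convex combinations [12, 16] and for nonsmooth stationarity [14] use instances designed for that purpose. Papadopoulos and Hintermüller [19] analyze the mesh dependence of a different method, the primal-dual active set strategy. Asl and Overton [1] exhibit failure of gradient descent with a line search on a nonsmooth convex function in finite dimensions. We know of no earlier lower bound on the bundle size for (1).

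Section 2 introduces the discrete problem and the residual. Section 3 proves the lower bound and applies it to the bundle-free method. Section 4 treats sharpness. A technical lemma is proved in the appendix.

## 2 The Discrete Problem and its Bundles

Let $1/h\ge2$ be an integer and $\Omega_h=\Omega\cap h\mathbb Z^n$. Functions on $\Omega_h$ are extended by zero to $h\mathbb Z^n$. We use $(v,w)=h^n\sum_xv(x)w(x)$ and the corresponding norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$. In $\|\cdot\|_Q$ the sum is restricted to $Q$. For a signed coordinate vector $\mathbf e$ and $s\in h\mathbb N$, put
$$\partial^s_{\mathbf e}v=\frac{v(\cdot+s\mathbf e)-v}{s},\qquad \Delta_hv=\frac1h\sum_{\mathbf e}\partial^h_{\mathbf e}v,\qquad\Gamma(v,w)=\frac12\sum_{\mathbf e}\partial^h_{\mathbf e}v\,\partial^h_{\mathbf e}w,$$
and $|\nabla v|^2=\Gamma(v,v)$. Then
$$\Delta_h(vw)=v\Delta_hw+w\Delta_hv+2\Gamma(v,w).\tag{3}$$
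Positive constants $c,C$ may depend on the data and on $\alpha$, but never on $h$ or $m$.

Let $A$ be $-\Delta_h$ on $\Omega_h$. Its orthonormal sine eigenfunctions are bounded by $2^{n/2}$, and its $j$th eigenvalue is at least $cj^{2/n}$. Let $\delta_x=h^{-n}\mathbf 1_{\{x\}}$, and let $\Pi_d$ project onto the orthogonal complement of the first $d$ eigenfunctions. It follows that
$$\|\Pi_dA^{-1}\delta_x\|^2\le C(1+d)^{1-4/n},\qquad \|A^{-1}v\|_\infty\le C\|v\|.\tag{4}$$

For the discrete problem we always assume
$$f\in C^2(\overline\Omega),\quad f\ge0,\qquad g_0:=-y_d\in C^1(\overline\Omega),\quad g_0>0\text{ in }\Omega,\qquad\alpha>0.\tag{5}$$
The state $y$ of a control $u$ and the reduced objective are defined on $\Omega_h$ by
$$Ay=u+f+\lambda,\quad 0\le y\perp\lambda\ge0,\qquad \mathcal J(u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2.$$
The maximum principle and the usual energy estimates give
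$$0\le y\le A^{-1}(u+f)_+,\qquad\|\nabla y\|^2=(u+f,y),\qquad \|y-y'\|\le C\|u-u'\|.\tag{6}$$

**Definition 2.1.** Let $g=y-y_d$ and $\{\lambda>0\}\subset D\subset\{y=0\}$. The solution $w=w_D$ of
$$Aw=g\ \text{ in }\Omega_h\setminus D,\qquad w=0\ \text{ on }D$$
is an *adjoint state* at $u$, and $\xi=\alpha u+w$ is an *active set subgradient*.

Our $w$ is the function $-p$ of [11]. Since $\mathcal J$ is piecewise quadratic with pieces indexed by $D$, all gradients of $\mathcal J$ and all their limits are of this form. Define
$$\mathcal K(g)=\{w:\ w\ge0,\ \ \mu:=g-Aw\ge0\}.$$
We call $\mu$ the *multiplier* of $w$. By the maximum principle, adjoint states lie in $\mathcal K(g)$ and satisfy $\mu w=0$.

The reduction to a state-constrained problem in the next proof is due to Christof and Wachsmuth [6].

**Lemma 2.2.** *Every active set subgradient $\xi$ at $u$ satisfies*
$$\mathcal J(u')\ge\mathcal J(u)+(\xi,u'-u)+\tfrac\alpha2\|u'-u\|^2\quad\text{for all }u'.\tag{7}$$
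*Hence $\mathcal J$ is strongly convex. Its minimizer $u^*$, with state $y^*$, satisfies*
$$\lambda^*=0,\qquad w^*:=-\alpha u^*\in\mathcal K(y^*-y_d),\qquad\mu^*y^*=0,\qquad\|y^*\|^2+\alpha\|u^*\|^2\le\alpha\|f\|^2.\tag{8}$$
*If $\alpha f\in\mathcal K(g_0)$, then $y^*=0$ and $w^*=\alpha f$.*

*Proof.* We have $(g,y')=(w,u'+f)+(w,\lambda')+(\mu,y')\ge(w,u'+f)$, with equality for $u'=u$. Expanding the squares in $\mathcal J$ gives (7).

The control $u+\lambda$ has the same state as $u$. Where $\lambda>0$, we have $u<u+\lambda=Ay-f\le0$. Thus $\lambda^*=0$, and $y^*$ minimizes $\frac12\|y-y_d\|^2+\frac\alpha2\|Ay-f\|^2$ over $y\ge0$. The necessary and sufficient conditions for this are $\mu^*\ge0$ and $\mu^*y^*=0$, which also proves the last assertion.

On $\{y^*=0\}$ we have $w^*=\alpha(f-Ay^*)\ge0$, and elsewhere $Aw^*>0$. Hence $w^*\ge0$. The estimate in (8) follows from $\mathcal J(u^*)\le\mathcal J(-f)$. □

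**Definition 2.3 (Bundle Residual).** A *bundle of size $m$* consists of a center $u$, controls $u_1,\dots,u_m$ with active set subgradients $\xi_i=\alpha u_i+w_i$, and weights $\theta_i\ge0$ of sum one. Its residual is
$$\operatorname{res}=\Big(\Big\|\sum_i\theta_i\xi_i\Big\|^2+\sum_i\theta_i\varepsilon_i\Big)^{1/2},\qquad\varepsilon_i=\mathcal J(u)-\mathcal J(u_i)-(\xi_i,u-u_i)\ge0.$$
We write $\mathcal R(m,h)$ for the infimum of the residuals of all bundles of size $m$.

This is the usual stopping quantity of a bundle method. Aggregated cuts are convex combinations of earlier cuts, so a method that has made $m$ adjoint solves has residual at least $\mathcal R(m,h)$. Tests that combine subgradients from a neighborhood of $u$, as in [4, 5], are covered when the radius is of the order of the squared tolerance, because $\varepsilon_i\le C\|u_i-u\|$ on bounded sets.

**Lemma 2.4.** *Every bundle satisfies*
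$$\sum_i\theta_i\|u_i-u^*\|^2\le C\operatorname{res}^2,\qquad\Big\|\sum_i\theta_iw_i-w^*\Big\|\le C\operatorname{res}.$$

*Proof.* Denote weighted means by bars. Averaging (7) at the points $u_i$, with $u'=u^*$, gives
$$\frac\alpha2\sum_i\theta_i\|u_i-u^*\|^2\le\bar\varepsilon+(\bar\xi,u-u^*)-\big(\mathcal J(u)-\mathcal J(u^*)\big)\le\bar\varepsilon+\frac{\|\bar\xi\|^2}{2\alpha}.$$
The last step uses strong convexity. Finally, $\bar w-w^*=\bar\xi-\alpha(\bar u-u^*)$. □

The next lemma, proved in Appendix A, shows that biactivity requires no tuning of the data.

**Lemma 2.5 (Biactive Cubes).** *For every closed cube $Q\subset\Omega$ there are $\alpha_0,h_0>0$ such that $y^*=0$ on $Q$ whenever $\alpha\le\alpha_0$ and $h\le h_0$.*

## 3 Lower Bounds for the Residual

Subsection 3.1 proves two estimates for the multiplier of an adjoint state. Subsection 3.2 combines them into the main theorem, and Subsection 3.3 draws the consequences for the bundle-free method.

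### 3.1 Concentration of the Multipliers

On the whole lattice, let $P_r=(1-r^2\Delta_h)^{-1}$. This is convolution with a nonnegative, even, summable kernel. The Fourier symbol $\sigma(\eta)$ of $-\Delta_h$ is comparable to $|\eta|^2$ on $[-\pi/h,\pi/h]^n$. For $r\ge h$, put
$$\mathcal G(r)=r\quad(n=1),\qquad\mathcal G(r)=\log(er/h)\quad(n=2),\qquad\mathcal G(r)=1/h\quad(n=3).$$
Both $\mathcal G(r)$ and $r/\mathcal G(r)$ are nondecreasing.

**Lemma 3.1 (Capacity of a Node).** *Let $s\ge h$ and $\ell^2=s^2\omega_n(h/s)$. Every finitely supported $\nu\ge0$ satisfies*
$$(\nu,P_s\nu)\le C\|P_\ell\nu\|^2.$$

*Proof.* The definitions give $h\le\ell\le s$ and $\ell^n\mathcal G(\ell)\le s^2$. Let $\kappa=P_\ell\delta_0$. Integrating $(1+\ell^2\sigma)^{-1}$ and its square yields
$$\kappa(0)\le C\ell^{-2}\mathcal G(\ell),\qquad\|\kappa\|^2\ge c\ell^{-n}.$$
For fixed $x$, the function $x'\mapsto\kappa(x-x')-\kappa(x)\kappa(x')/\kappa(0)$ vanishes at $0$ and at infinity. It is a supersolution for $1-\ell^2\Delta_h$ away from $0$, so it is nonnegative. Pairing it with $\kappa$ gives
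$$\kappa(x)\le\frac{\kappa(0)}{\|\kappa\|^2}(\kappa*\kappa)(x)\le C\frac{s^2}{\ell^2}(\kappa*\kappa)(x).$$
Since $\nu\ge0$, we obtain $(\nu,P_\ell\nu)\le C(s/\ell)^2\|P_\ell\nu\|^2$. The claim now follows from
$$\frac1{1+s^2\sigma}\le\frac4{(1+\ell^2\sigma)^2}+\frac{2\ell^2/s^2}{1+\ell^2\sigma},$$
which is checked separately for $\ell^2\sigma\le1$ and $\ell^2\sigma>1$. □

Fix a closed cube $Q\subset\Omega$ and numbers $K,\beta>0$. Call a pair $(g,w)$ *admissible* if
$$w\in\mathcal K(g),\quad\mu w=0,\qquad0\le g\le K,\quad\|\nabla g\|_Q\le K,\qquad\beta w\le g\ \text{ on }Q.$$
Such pairs satisfy $\|w\|_\infty+\|\nabla w\|\le C$. Fix also $\varphi,\psi\in C_c^\infty(\operatorname{int}Q)$ with values in $[0,1]$, such that $\varphi\not\equiv0$ and $\psi=1$ near $\operatorname{supp}\varphi$.

The following lemma is the central estimate. It says that $(\nu,P_s\nu)$ is at least of order $1/s$, as for a measure on a hypersurface, unless $-\Delta_hw\ge\beta w$ nearly holds on average. No regularity of the zero set of $w$ is required.

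**Lemma 3.2 (Concentration).** *There is $s_0>0$ such that, for every admissible pair and every $s\in h\mathbb N$ with $s\le s_0$,*
$$(\varphi^2,\Delta_hw+\beta w)\le C\delta^{1/3},\qquad\text{where }\ \nu=\psi\mu,\quad\delta=s\big(1+(\nu,P_s\nu)\big).$$

*Proof.* Choose $s_0$ so that $\psi=1$ within distance $3s_0$ of $\operatorname{supp}\varphi$, and so that $\operatorname{supp}\psi$ has distance at least $3s_0$ from $\partial Q$. Summation by parts bounds the left-hand side by $C$. We may therefore assume $s\le\delta\le1$.

*Step 1: Differences at scale $s$.* Let $v=\psi w$. By (3), $\|\Delta_hv-\nu\|\le C$, and hence $(\Delta_hv,P_s\Delta_hv)\le C\delta/s$.

The symbol of $\partial^h_{\mathbf e}-\partial^s_{\mathbf e}$ has squared modulus at most $C\min(\sigma,s^2\sigma^2)\le Cs^2\sigma^2/(1+s^2\sigma)$. Therefore
$$\|\partial^h_{\mathbf e}v-\partial^s_{\mathbf e}v\|^2\le Cs\delta\le C\delta^2.\tag{9}$$
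The symbol of $\sum_{\mathbf e}\partial^s_{\mathbf e}$ has modulus at most $C\min(1/s,s\sigma)\le Cs\sigma/(1+s^2\sigma)$. Since $\nu v=0$, the Cauchy–Schwarz inequality gives
$$\frac1s\sum_{\mathbf e}\big(\nu,v(\cdot+s\mathbf e)\big)=\Big(\nu,\sum_{\mathbf e}\partial^s_{\mathbf e}v\Big)\le Cs\,(\nu,P_s\nu)^{1/2}(\Delta_hv,P_s\Delta_hv)^{1/2}\le C\delta.\tag{10}$$

*Step 2: A weighted estimate below the level $\delta$.* Put $b=(\delta-w)_+$ and define $\mathcal B$ by
$$\tfrac12\Delta_h(b^2)=-b\,\Delta_hw+\mathcal B.\tag{11}$$
The function $\Phi(t)=\frac12(\delta-t)_+^2$ is convex with a $1$-Lipschitz derivative, so
$$\tfrac12|\Phi'(t')-\Phi'(t)|^2\le\Phi(t')-\Phi(t)-\Phi'(t)(t'-t)\le\tfrac12|t'-t|^2.$$
Summing over the neighbors of a node shows that $|\nabla b|^2\le\mathcal B\le|\nabla w|^2$.

Let $z=\sum_{\mathbf e}|\partial^s_{\mathbf e}w|$ and $\zeta=\delta^2-b^2$. Then $\|z\|\le C$ and $0\le\zeta\le\min(\delta^2,2\delta w)$. We claim that
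$$X:=(\varphi^2z,\mathcal B)\le C\delta^2.\tag{12}$$
The discrete Kato inequality $\Delta_h|a|\ge-|\Delta_ha|$ and the equation $\Delta_hw=\mu-g$ give, on $\operatorname{supp}\varphi$,
$$\Delta_hz\ge-\sum_{\mathbf e}\Big(\frac{\mu(\cdot+s\mathbf e)+\mu}{s}+|\partial^s_{\mathbf e}g|\Big).$$
Test with $\varphi^2\zeta$. For the terms containing $\mu$, use $\zeta\le2\delta w$, $\mu w=0$ and (10). For the others, use $\zeta\le\delta^2$. This yields
$$(\Delta_hz,\varphi^2\zeta)\ge-C\delta^2.\tag{13}$$

Next we bound the same quantity from above. By (11), $\Delta_h\zeta\le2\delta\mu-2\mathcal B$ on $Q$. Moreover,
$$|\partial^h_{\mathbf e}\varphi^2|\le C(\varphi+h),\qquad|\partial^h_{\mathbf e}\zeta|\le\min\big(2\delta|\partial^h_{\mathbf e}b|,\ \delta^2/h\big),$$
so that
$$2|\Gamma(\varphi^2,\zeta)|\le C\delta\varphi\mathcal B^{1/2}+C\delta^2\le\varphi^2\mathcal B+C\delta^2.$$
Since $\mu w=0$, estimate (10) also gives $(\varphi^2z,\mu)\le C\delta$. By (3),
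$$(z,\Delta_h(\varphi^2\zeta))\le2\delta(\varphi^2z,\mu)-X+C\delta^2\le-X+C\delta^2.$$
Together with (13), this proves (12).

*Step 3: Removing the weight.* Where $z>\delta^{2/3}$ we use (12). Elsewhere we use (9) and
$$\mathcal B\le|\nabla w|^2\le z^2+\sum_{\mathbf e}|\partial^h_{\mathbf e}w-\partial^s_{\mathbf e}w|^2.$$
Thus $(\varphi^2,\mathcal B)\le C\delta^{4/3}$. As $b\mu=\delta\mu$, identity (11) reads $\delta\mu-bg=\mathcal B-\frac12\Delta_h(b^2)$. Consequently,
$$(\varphi^2,\mu-bg/\delta)\le C\delta^{1/3}+C\delta.$$
Finally, $g-\beta w\ge bg/\delta-\beta\delta$ on $Q$. This follows from $\beta w\le g$ where $w\ge\delta$, and from $b\le\delta$ elsewhere. Since $\Delta_hw+\beta w=\mu-(g-\beta w)$, the lemma follows. □

### 3.2 The Main Estimate

**Proposition 3.3 (Combinations of Adjoint States).** *Let $w^*$ be a grid function with $|\Delta_hw^*|\le K$ and $\Delta_hw^*+\beta w^*\ge1/K$ on $Q$. There is $c=c(Q,K,\beta)>0$ such that, for $mh\le c$, admissible pairs $(g_i,w_i)$, and $\theta_i\ge0$ with $\sum_i\theta_i\le1$,*
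$$\Big\|\sum_{i=1}^m\theta_iw_i-w^*\Big\|\ge c\rho(m,h).$$

*Proof.* Write $\bar w=\sum_i\theta_iw_i$ and $d=\|\bar w-w^*\|$. Let $s,\ell,\nu_i,\delta_i$ be as in Lemmas 3.1 and 3.2, and put $\bar\nu=\sum_i\theta_i\nu_i$. Then
$$\bar\nu=\psi\Big(\sum_i\theta_ig_i+\Delta_hw^*\Big)+\psi\Delta_h(\bar w-w^*).$$
By (3), $\|\Delta_h(\psi P_\ell a)\|\le C\ell^{-2}\|a\|$ for every $a$. By duality, $\|P_\ell\bar\nu\|\le C(1+\ell^{-2}d)$.

The cross terms $(\nu_i,P_s\nu_j)$ are nonnegative. Lemma 3.1 therefore gives
$$\sum_i\theta_i^2\delta_i\le s\big(1+(\bar\nu,P_s\bar\nu)\big)\le Cs(1+\ell^{-4}d^2).$$
By Hölder's inequality,
$$\sum_i\theta_i\delta_i^{1/3}\le\Big(\sum_i\theta_i^2\delta_i\Big)^{1/3}\Big(\sum_i\theta_i\Big)^{1/3}m^{1/3}.$$
With Lemma 3.2 we obtain, for small $h$ and some $c_1>0$,
$$c_1\le(\varphi^2,\Delta_hw^*+\beta w^*)\le Cd+C\big(ms(1+\ell^{-4}d^2)\big)^{1/3}.\tag{14}$$

Choose $s\in h\mathbb N\cap[c_2/(2m),c_2/m]$ with a small constant $c_2\le s_0$. This is possible if $mh\le c_2/2$. If $d\le\ell^2$, the right-hand side of (14) is at most $Cc_2^2+C(2c_2)^{1/3}$, which is less than $c_1$ for small $c_2$. Hence
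$$d>\ell^2=s^2\omega_n(h/s)\ge c\rho(m,h).\qquad\square$$

Let $W\in H^1_0(\Omega)\cap C(\overline\Omega)$ solve $-\Delta W=g_0$. We need the condition
$$fg_0+W\Delta f>0\quad\text{at some point }x_0\in\Omega.\tag{15}$$
It holds whenever $f$ does not vanish identically on $\partial\Omega$, and in particular when $f>0$ on $\overline\Omega$. Indeed, if $H$ is the harmonic extension of $f|_{\partial\Omega}$, then
$$\int_\Omega(fg_0+W\Delta f)\,dx=\int_\Omega Hg_0\,dx>0.$$

**Theorem 3.4 (Lower Bound on the Bundle Size).** *Assume (5) and (15). There is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$, there is $c>0$ with*
$$\mathcal R(m,h)\ge c\rho(m,h)\qquad\text{whenever }mh\le c.$$
*In particular, a residual of at most $h^2$ requires $m\ge c/h$.*

*Proof.* Take $\beta>0$ slightly smaller than $g_0(x_0)/W(x_0)$. There are a cube $Q$ around $x_0$ and $c_0>0$ such that
$$\Delta f+\beta f\ge c_0,\qquad g_0-\beta W\ge c_0\qquad\text{on }Q.$$
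Choose $\alpha_0$ so that Lemma 2.5 applies to a slightly larger cube. By (4) and (8), we may also require $\beta\|A^{-1}y^*\|_\infty\le c_0/4$. For small $h$ we then have $w^*=\alpha f$ near $Q$. Thus $w^*$ satisfies the hypotheses of Proposition 3.3 for some $K$ independent of $h$.

Consider any bundle, and let $g_i=g_0+y_i$. Call $i$ *good* if $\|u_i-u^*\|\le\epsilon_0$. Here $\epsilon_0>0$ is fixed so that this implies $\beta\|A^{-1}(y_i-y^*)\|_\infty\le c_0/4$.

By (4) and approximation of $g_0$ by sine polynomials, $A^{-1}g_0\to W$ uniformly as $h\to0$. For good $i$ and small $h$, it follows that
$$\beta w_i\le\beta A^{-1}g_i\le g_0\le g_i\quad\text{on }Q.$$
By (6), the pair $(g_i,w_i)$ is then admissible, after enlarging $K$.

For the other indices, $\|w_i\|\le C(1+\|u_i-u^*\|)\le C\|u_i-u^*\|^2$. Proposition 3.3 and Lemma 2.4 give
$$c\rho(m,h)\le\Big\|\sum_{i\text{ good}}\theta_iw_i-w^*\Big\|\le C(\operatorname{res}+\operatorname{res}^2).$$
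Since $\rho\le1$, this proves the bound. The last assertion follows from $\omega_n(t)\ge t$ on $(0,1]$. □

### 3.3 Consequences for the Bundle-Free Method

We consider Algorithms 3 and 4 of [11], with the identity as control operator and as metric. Under strict complementarity their search direction is $d_k=-\xi_k$. Otherwise it is $d_k=-(\alpha u_k+w^\gamma)$, where
$$(A+\gamma\mathbf 1_D)w^\gamma=y_k-y_d,\qquad D=\{\lambda_k>0\}.$$
After each step of the second kind, $\gamma$ is multiplied by at least a fixed factor greater than one. The line search produces $u_k+\tau_kd_k$. Algorithm 4 adds a safeguard that may reset the control.

**Corollary 3.5 (Failure of the Step Size Hypothesis).** *Let the data and $\alpha$ be as in Theorem 3.4, and let $h$ be small. In every run of either algorithm, all but $O(\log(1/h))$ directions satisfy $\|d_k\|\ge c\rho(1,h)$. If an infinite run satisfies*
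$$\mathcal J(u_{k+1})\le\mathcal J(u_k)-c'\tau_k\|d_k\|^2\tag{16}$$
*for some $c'>0$, then $\sum_k\tau_k<\infty$.*

*Proof.* Active set subgradients have norm at least $\mathcal R(1,h)$. For a direction of the second kind we may assume $\|d_k\|\le1$. Since $w^\gamma\ge0$, this bounds $(u_k)_+$, and hence $g=y_k-y_d$ by (6). The maximum principle and summation of the equation give
$$0\le w^\gamma-w_D\le\|\mathbf 1_Dw^\gamma\|_\infty\le\frac{\|g\|_1}{\gamma h^n}.$$
This is less than $\mathcal R(1,h)/2$ after $O(\log(1/h))$ increases of $\gamma$. The last claim follows by summing (16). □

Inequality (16) is the sufficient decrease used in the proof of [11, Theorem 3.19]. The hypothesis $\tau_k>\tau^*>0$ of that theorem therefore fails on these discrete problems for every starting control. Proposition 3.3 also bounds the error of the iterates themselves.

**Corollary 3.6 (Error of the Iterates).** *Assume (5), and suppose that $f(x_0)>0$ and $\Delta f(x_0)\ge0$ at some $x_0\in\Omega$. Let $\alpha$ be sufficiently small. Let $u_0=0$ and $u_{k+1}=u_k-\tau_k\xi_k$, with arbitrary active set subgradients $\xi_k$ and arbitrary $\tau_k\in[0,1/\alpha]$. Then*
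$$\|u_k-u^*\|\ge c\rho(k,h)\qquad\text{for }1\le k\le c/h.$$

*Proof.* By induction, $-\alpha u_k=\sum_{j<k}\theta_jw_j$ with $\theta_j\ge0$ and $\sum_j\theta_j\le1$. Hence $u_j\le0$. By (6), $\|y_j\|_\infty$, $\|\nabla y_j\|$ and $\|w_j\|_\infty$ are bounded independently of $\alpha$. Choose $\beta>0$ so that $\beta w_j\le g_0$ near $x_0$ for all $j$. Then choose a small cube $Q$ around $x_0$ on which $\Delta f+\beta f>0$. Lemma 2.5 and Proposition 3.3 give the result. □

In function space, radial symmetry can play the role of the grid. Call a function *rough* if it agrees with no $H^1$ function on a set of positive measure. For example, $b(|x|)$ is rough if $b$ is approximately differentiable almost nowhere, which holds for a residual set of $b\in C[0,1]$ [13].

**Proposition 3.7 (Failure in Function Space).** *Pose (1) on the unit ball of $\mathbb R^n$, $n\le3$, with $f=1-|x|^2$, $y_d=-1$ and $0<\alpha<1/(2n)$. Let $u_0\in L^2$ be rough, and radial if $n\ge2$. Run Algorithm 3 of [11] with the Armijo test (16) and trial steps different from $1/\alpha$. Then either a line search does not terminate, or the iterates converge in $L^2$ to a control outside $H^1$. Such a control is not even weakly stationary.*

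*Proof.* Suppose that all line searches terminate. Inductively, $u_k=c_ku_0+v_k$ with $v_k\in H^1_0$ and $c_k=\prod_{j<k}(1-\alpha\tau_j)\ne0$. Thus $u_k$ is rough. Since $u_k+f=0$ almost everywhere on the biactive set, that set is null. The direction is therefore $-\xi_k=-(\alpha u_k+w_k)\neq0$, where
$$w_k\in H^1_0(I_k),\qquad-\Delta w_k=1+y_k\ \text{ in }I_k=\{y_k>0\}.$$
By descent, the $w_k$ are bounded in $H^1_0$. The state equation gives
$$(w_k,u_k+f)=(1+y_k,y_k)\ge2n\alpha(1,y_k)-\alpha(f,\lambda_k)=(\alpha f,u_k+f).$$
Since $\xi_k=\alpha(u_k+f)+(w_k-\alpha f)$, it follows that $\|w_k-\alpha f\|\le\|\xi_k\|$.

Suppose that $\xi_k\to0$ along a subsequence. The $w_k$ are radial if $n\ge2$, so along it $w_k\to\alpha f>0$ uniformly on $\{1/4\le|x|\le1/2\}$. Spheres have positive capacity, so this set eventually lies in $I_k$. Passing to the limit in $-\Delta w_k\ge1$ gives $2n\alpha\ge1$, a contradiction.

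Hence $\inf_k\|\xi_k\|>0$, and (16) gives $\sum_k\tau_k<\infty$. Thus $c_k$ has a nonzero limit. The recursion $v_{k+1}=(1-\alpha\tau_k)v_k-\tau_kw_k$ shows that $v_k$ converges in $H^1_0$. The limit of $u_k$ is therefore rough, whereas weak stationarity requires $\alpha u=p\in H^1_0$. □

## 4 Sharpness and Examples

### 4.1 Rounding to Adjoint States

We return to the grid. Let $0<g\le K$ and $w\in\mathcal K(g)$. Call a node *fractional* if both $w$ and $\mu$ are positive there. They never vanish together, since $w(x)=0$ implies $\mu(x)\ge g(x)$.

Let $\mathcal F(w)$ be the face of the polytope $\mathcal K(g)$ on which the zeros of $w$ and of $\mu$ are retained. Its points are determined by their multipliers at the fractional nodes of $w$. Its dimension is therefore at most the number of these nodes.

For $x\notin D$, let $G_D(\cdot,x)$ vanish on $D$ and solve $AG_D(\cdot,x)=\delta_x$ off $D$. If $x$ has distance $r$ from $D\cup\partial\Omega$, then
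$$G_D(x,x)\ge c\,\mathcal G(r).\tag{17}$$
Indeed, $v(x)^2\le G_D(x,x)(Av,v)$ for all $v$ vanishing on $D$. For $n=1,2,3$, respectively, take
$$v=(r-|\cdot-x|)_+,\qquad v=\log_+\frac{r+h}{|\cdot-x|+h},\qquad v=\mathbf 1_{\{x\}}.$$

The next proof adapts iterated rounding [2] and its random walk form [15].

**Lemma 4.1 (Rounding).** *Let $w_1,\dots,w_k\in\mathcal K(g)$ with $w_i=0$ on $D_i$. Let $\theta_i>0$ with $\sum_i\theta_i\le1$. Suppose that*
$$\theta_iw_{D_i}(x)\le q\,G_{D_i}(x,x)\quad\text{at every fractional node }x\text{ of }w_i.\tag{18}$$
*Then there is a nonnegative combination $\hat w$, of total weight $\sum_i\theta_i$, of at most $2k-1$ points of $\bigcup_i\mathcal F(w_i)$ without fractional nodes, such that*
$$\Big\|\hat w-\sum_i\theta_iw_i\Big\|^2\le C\begin{cases}q^2k^{-2},&n=1,\\ q^2\log(e+1/q),&n=2,\\ q^{4/3},&n=3.\end{cases}\tag{19}$$

*Proof.* We move the $w_i$ randomly within their faces. Let $F$ be the current set of pairs $(i,x)$ with $x$ fractional for $w_i$. As long as $|F|\ge k$, we perform the following step.

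Put $Z_i=\{w_i=0\}$, and for $a\in\mathbb R^F$ let $Ta=\sum_{(i,x)\in F}a_{ix}G_{Z_i}(\cdot,x)$. We have $AG_{Z_i}(\cdot,x)=\delta_x-\pi$ with $\pi\ge0$ and $\|\pi\|_1\le1$. By (4), with $d=\lfloor|F|/2\rfloor$, the squared Hilbert–Schmidt norm of $\Pi_dT$ is at most $C|F|^{2-4/n}$. The subspace on which $T=\Pi_dT$ has dimension at least $|F|/2$. It therefore contains a Euclidean unit vector $a$ with
$$\|Ta\|^2\le C|F|^{1-4/n}.\tag{20}$$

Replace each $w_i$ by $w_i-t\theta_i^{-1}\sum_xa_{ix}G_{Z_i}(\cdot,x)$. The values of $t$ that keep all points in their current faces form a compact interval with $0$ in its interior. At either endpoint, some pair leaves $F$. Choose $t$ to be one of the two endpoints, with probabilities that give mean zero. The process stops after finitely many steps.

A step changes $\sum_i\theta_iw_i$ by $-tTa$. For $(i,x)\in F$, it changes $X_{ix}:=\theta_ih^n\mu_i(x)$ by $ta_{ix}$. Freeze $X_{ix}$ when its pair leaves $F$. Each $X_{ix}$ is then a martingale. It takes values in $[0,q]$, by (18) and
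$$0\le w_i(x)\le w_{D_i}(x)-h^n\mu_i(x)G_{D_i}(x,x).$$

Initially $\sum X_{ix}\le\|g\|_1$. The expected sum of $t^2$ over all steps equals the sum of the final variances of the $X_{ix}$, so it is at most $Cq$. The expected sum over the steps with $|F|<2M$ is also at most $2Mq^2$. By orthogonality of martingale increments and (20), the expected squared displacement of $\sum_i\theta_iw_i$ is at most
$$C\sum_{M=k,2k,4k,\dots}\min(q,Mq^2)\,M^{1-4/n}.$$
This is bounded by the right-hand side of (19). Fix an outcome that does not exceed the expectation.

At most $k-1$ fractional pairs remain. Vertices have no fractional nodes, because such a node permits a move in both directions. Carathéodory's theorem, applied in the $k$ final faces, expresses the outcome by at most $k+(k-1)$ vertices. □

### 4.2 Upper Bounds

Let $\phi(x)=\prod_j\sin(\pi x_j)$, so that $A\phi=\Lambda\phi$ with $8n\le\Lambda\le n\pi^2$. Put $L(m,h)=1$ for $n=1,3$, and $L(m,h)=\sqrt{\log(e/\rho(m,h))}$ for $n=2$.

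**Theorem 4.2 (Sharpness).**

1. *For all data satisfying (5), $\mathcal R(1,h)\le C\rho(1,h)L(1,h)$.*
2. *The data $f=\phi^2$, $y_d=-\phi$ satisfy (5) and (15). For these data and $\alpha\le1/(2n\pi^2)$,*
$$\mathcal R(m,h)\le C\rho(m,h)L(m,h)\qquad\text{for all }1\le m\le1/h.$$

*Proof.* Let $g=y^*-y_d$. By (8), a point of $\mathcal K(g)$ without fractional nodes is an adjoint state at $u^*$ if its multiplier is supported in $\{y^*=0\}$. A bundle of such points with center $u^*$ has residual $\|\bar w-w^*\|$. Moreover, for
$$q=Ck^{-2}/\mathcal G(1/k)=C\rho(k,h)^{n/2},\tag{21}$$
the right-hand side of (19) is at most $C\rho(k,h)^2L(k,h)^2$.

For part 1, take $k=1$, $\theta_1=1$, $w_1=w^*$ and $D_1=\emptyset$. Comparison with multiples of $x_j(1-x_j)$ gives $w_\emptyset(x)\le C\operatorname{dist}(x,\partial\Omega)$. By (17), condition (18) holds with (21). All multipliers in $\mathcal F(w^*)$ are supported in $\{y^*=0\}$, so Lemma 4.1 proves the claim.

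For part 2, condition (15) holds because $\Delta\phi^2>0$ near the center of a face of $\Omega$. For $t\in[0,1]$, the function $v_t=\Lambda^{-1}(\phi-t)_+$ belongs to $\mathcal K(\phi)$, and
$$\alpha f=2\alpha\Lambda\int_0^1v_t\,dt.$$
Since $2\alpha\Lambda\le1$, Lemma 2.2 gives $y^*=0$ and $w^*=\alpha f$.

By part 1 we may assume $m\ge2$. Put $k=\lfloor m/2\rfloor$ and $t_i=i/k$, and define
$$w_i=k\int_{t_{i-1}}^{t_i}v_t\,dt,\qquad\theta_i=\frac{2\alpha\Lambda}k,\qquad D_i=\{\phi\le t_{i-1}\}.$$
Then $w^*=\sum_i\theta_iw_i$. A fractional node $x$ of $w_i$ satisfies $t_{i-1}<\phi(x)\le t_i+\pi h$. Let $r\ge h$ be its distance from $D_i\cup\partial\Omega$. The maximum principle gives
$$w_{D_i}(x)\le\Lambda^{-1}\big(\phi(x)-t_{i-1}+\pi h\big)\le C\min(r,1/k).$$
By (17) and the monotonicity properties of $\mathcal G$, condition (18) again holds with (21).

Apply Lemma 4.1, and give the remaining weight $1-2\alpha\Lambda$ to the adjoint state $w_{\Omega_h}=0$. The resulting bundle has at most $2k\le m$ members. Since $\rho(k,h)$ and $\rho(m,h)$ are comparable, the claim follows. □

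**Example 4.3.** Let $n=2$, $f=\phi$, $y_d=-4\pi^2\phi$ and $\alpha\le1$. The expression in (15) then vanishes identically. Lemma 2.2 gives $y^*=0$ and $w^*=\alpha\phi$, which is a convex combination of $w_\emptyset$ and $0$. Hence $\mathcal R(2,h)=0$, so (15) cannot be omitted from Theorem 3.4.

A single subgradient is still insufficient, and here the constant is explicit. Let $\alpha=1$, and write an adjoint state at any control $u$ as $w=t\phi+w^\perp$ with $w^\perp\perp\phi$. Since $\|\phi\|^2=1/4$,
$$\pi^2t\le(g,w)=(Aw,w)\le\tfrac{\pi^2}2t^2+8h^{-2}\|w^\perp\|^2.$$
By (7) and strong convexity, $(w-w^*,u-u^*)\ge0$. Therefore
$$\|\xi\|^2\ge\|w-\phi\|^2\ge\frac{(t-1)^2}4+\frac{\pi^2h^2}{16}\big(1-(t-1)^2\big)\ge\frac{\pi^2h^2}{16}.$$
On the meshes $h\ge2^{-9}$ used in [11], every active set subgradient of this problem has norm above $1.5\cdot10^{-3}$, compared with the tolerance $10^{-6}$.

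### 4.3 Conclusions and Outlook

On the class covered by Theorem 3.4, the bundle-free stopping test is limited by the available subgradients, so a better line search cannot repair it. The two biactive test problems of [11] are designed with an optimal adjoint state that vanishes on the active set, and there this obstruction is absent.

The lower bound concerns convex combinations of active set subgradients. It does not restrict methods that obtain multipliers in another way, for example from a smoothed problem or from the full optimality system.

The order of the bound is optimal for $n=1$ and $n=3$. For $n=2$ we have not closed the gap $\sqrt{\log(e/\rho)}$. It comes from Lemma 4.1, where the estimate receives the same contribution from every dyadic stage between $k$ and $1/q$.

## References

[1] Asl, A., and Overton, M. L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw. 35* (2020), 223–242.

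[2] Beck, J., and Fiala, T. "Integer-making" theorems. *Discrete Appl. Math. 3* (1981), 1–8.

[3] Bernis, F. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations 9* (1984), 271–312.

[4] Burke, J. V., Lewis, A. S., and Overton, M. L. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim. 15* (2005), 751–779.

[5] Christof, C., De los Reyes, J. C., and Meyer, C. A nonsmooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities. *SIAM J. Optim. 30* (2020), 2163–2196.

[6] Christof, C., and Wachsmuth, G. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065, 2019.

[7] Cioranescu, D., and Murat, F. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar II*. Pitman, 1982, pp. 98–138.

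[8] Dal Maso, G., and Garroni, A. New results on the asymptotic behavior of Dirichlet problems in perforated domains. *Math. Models Methods Appl. Sci. 4* (1994), 373–407.

[9] Fusco, G. Variational analysis of discrete Dirichlet problems in periodically perforated domains. *ESAIM Control Optim. Calc. Var. 31* (2025), 99.

[10] Hertlein, L., and Ulbrich, M. An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space. *SIAM J. Control Optim. 57* (2019), 3137–3165.

[11] Hintermüller, M., and Surowiec, T. A bundle-free implicit programming approach for a class of MPECs in function space. Preprint; journal version in *Math. Program. 160* (2016), 271–305. Numbering follows the preprint.

[12] Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proc. ICML* (2013).

[13] Jarník, V. Sur les nombres dérivés approximatifs. *Fund. Math. 22* (1934), 4–16.

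[14] Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[15] Lovett, S., and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput. 44* (2015), 1573–1582.

[16] Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. C. Tight bounds for approximate Carathéodory and beyond. In *Proc. ICML* (2017).

[17] Nash, J. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math. 80* (1958), 931–954.

[18] Outrata, J., Kočvara, M., and Zowe, J. *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*. Kluwer, 1998.

[19] Papadopoulos, I. P. A., and Hintermüller, M. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[20] Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–1981), exposé 5.

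[21] Rauls, A.-T., and Wachsmuth, G. Generalized derivatives for the solution operator of the obstacle problem. *Set-Valued Var. Anal. 28* (2020), 259–285.

## A Appendix

We prove Lemma 2.5 by a discrete energy argument, in the spirit of the compact support results of Bernis [3]. We use Nash's inequality [17],
$$\|v\|\le C\|v\|_1^{2/(n+2)}\|\nabla v\|^{n/(n+2)}.$$
For finitely supported lattice functions it follows, with $C$ independent of the mesh, by minimizing the Fourier estimate $\|v\|^2\le Ct^n\|v\|_1^2+Ct^{-2}\|\nabla v\|^2$ over $t>0$.

*Proof of Lemma 2.5.* The constants in this proof do not depend on $\alpha$. Choose $r_0>0$ so that $Q'=Q+[-r_0,r_0]^n\subset\Omega$. There is $\sigma_0>0$ such that $g_0+\alpha\Delta_hf\ge\sigma_0$ on $Q'$ for small $\alpha$ and $h$. Put $Y=\alpha y^*/\sigma_0$. On $Q'$,
$$\mu^*=y^*+g_0+\alpha\Delta_hf+\alpha\Delta_h^2y^*\ge\sigma_0(\Delta_h^2Y+1).$$
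Thus (8) implies
$$Y\ge0,\qquad Y(\Delta_h^2Y+1)\le0\quad\text{on }Q'.\tag{22}$$
It also gives $\|Ay^*\|\le2\|f\|$, so that $\|Y\|+\|AY\|\le C\alpha$.

Fix a node $x_0\in Q$. For $r\le r_0$, the function $V(x)=r^{-4}Y(x_0+rx)$ satisfies (22) on $B_1$, where $B_t=[-t,t]^n$, for the lattice of width $h'=h/r$. Using sums on that lattice, define
$$E(r)=\big(\mathbf 1_{B_1},\ |\Delta_{h'}V|^2+V^2+V\big).$$
We claim that
$$E(r/2)\le CE(r)^{11/10}\qquad\text{if }E:=E(r)\le1\text{ and }r\ge100h.\tag{23}$$

Testing $2|\nabla V|^2=\Delta_{h'}(V^2)-2V\Delta_{h'}V$ with a smooth cutoff gives
$$\|\nabla V\|_{B_{t-1/8}}^2\le CE^{1/2}\|V\|_{B_t}\qquad\text{for }t\in\{1,3/4\}.$$
For $t=1$ this yields $\|\nabla V\|_{B_{7/8}}\le CE^{1/2}$. Nash's inequality, applied to a cutoff of $V$, then gives
$$\|V\|_{B_{3/4}}\le CE^{(n+4)/(2n+4)}\le CE^{7/10}.$$
The case $t=3/4$ now yields $\|\nabla V\|_{B_{5/8}}\le CE^{3/5}$.

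Let $\chi\ge0$ be smooth, equal to one on $B_{1/2}$ and supported in $B_{9/16}$. By (22), $(\Delta_{h'}(\chi V),\Delta_{h'}V)+(\chi,V)\le0$. With (3) we obtain
$$(\chi,|\Delta_{h'}V|^2+V)\le CE^{1/2}\big(\|\nabla V\|_{B_{5/8}}+\|V\|_{B_{5/8}}\big)\le CE^{11/10}.$$
Together with $\|V\|^2_{B_{1/2}}\le CE^{7/5}$, this proves (23) after rescaling.

Since $E(r_0)\le C\alpha$, we can iterate (23) when $\alpha$ is small and $h\le r_0/100$. We reach a radius $r\in[50h,100h)$ with $E(r)\le E(r_0)$. At this radius $h'$ is bounded below, so
$$|\Delta_h^2Y(x_0)|=|\Delta_{h'}^2V(0)|\le CE(r)^{1/2}<1$$
for small $\alpha$. By (22), $Y(x_0)=0$. □
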